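\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{introlemma}{Lemma~\ref{lem:ball}}
\newtheorem*{introtheorem}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Unp}{Unp}

\begin{document}

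\title{RANDOM COVERS OF A SET\\ FROM THE DEFINITION OF REACH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $N$ independent uniform samples from a bounded open set $E\subset\bbR^n$. How likely are the balls of radius $3\delta$ around them to cover $E$? When $\delta$ is smaller than the reach of the complement $E^c$, Alvarado, Krishnamoorthy, and Vixie proved that they fail to do so with probability at most $M\exp(-n^{-n/2}\delta^nN/|E|)$, where $M$ depends only on $\delta$ and $E$.

We give a short proof that uses nothing about reach except its definition. Earlier proofs quote, from the structure theory of sets of positive reach, the fact that every $x\in E$ lies in a ball of radius $\delta$ contained in $E$. We find this ball by maximizing $\dist(y,E^c)^2-|y-x|^2$ over $y$, and a union bound finishes the proof. Under the same hypotheses, the argument replaces the constant $n^{-n/2}$ by the volume of the unit ball.

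\medskip
\noindent{\bfseries keywords:} Random covers, positive reach, inscribed balls.
\end{abstract}

\section{Introduction}

Let $\bbX_N=(X_i)_{i=1}^N$ be independent uniform samples from a nonempty bounded open set $E\subset\bbR^n$, and let $\bfB(\bbX_N,r)$ be the union of the closed balls of radius $r$ around them. Our subject is the main covering theorem of Alvarado, Krishnamoorthy, and Vixie~\cite[Theorem 3.7]{AKV}: if $\reach(E^c)>\rho>\delta>0$, then there is a natural number $M=M(\delta,E)$ such that, for all $N$,
\begin{align}\label{eq:AKV}
P(\bfB(\bbX_N,3\delta)\supset E)\ \geq\ 1-M\exp\left(-\frac{\delta^n}{n^{n/2}|E|}\,N\right).
\end{align}
Their proof has three stages. It quotes the fact that $E$ is a union of balls of radius $\delta$, it builds a partition of $E$ from enlarged lattice cubes, and it applies a union bound to the pieces. The geometric difficulty lies in the quoted fact, whose standard proof rests on Federer's structure theory for sets of positive reach.

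We replace the first stage by an elementary maximization and omit the second. The whole proof consists of the following Lemma and Theorem, and it cites no other result. Reach is recalled in Definition~\ref{def:reach}, and $\omega_n$ is the volume of the unit ball.

\begin{introlemma}
Let $E\subset\bbR^n$ be bounded and open, and let $0<\delta\leq\reach(E^c)$. Then every $x\in E$ lies in an open ball of radius $\delta$ that is contained in $E$.
\end{introlemma}

\begin{introtheorem}
Let $E\subset\bbR^n$ be nonempty, bounded, and open, and let $0<\delta\leq\reach(E^c)$. There is a natural number $M=M(\delta,E)$ such that, for every $N\geq1$, independent uniform samples $\bbX_N$ from $E$ satisfy
\[
P(\bfB(\bbX_N,3\delta)\supset E)\ \geq\ 1-M\left(1-\frac{\omega_n\delta^n}{|E|}\right)^N\ \geq\ 1-M\exp\left(-\frac{\delta^n}{n^{n/2}|E|}\,N\right).
\]
\end{introtheorem}

This contains~(\ref{eq:AKV}) for every admissible $\delta$. The first inequality improves the exponential rate by a factor of at least $2^n$, and its base $1-\omega_n\delta^n/|E|$ cannot be lowered in general (Example~\ref{ex:sharp}).

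Two companion results of~\cite{AKV} also follow in a few lines. These are the partition lemma (Corollary~\ref{cor:partition}) and the covering bound after a set of small volume is removed (Corollary~\ref{cor:removed}). Neither is needed for Theorem~\ref{thm:main}. We do not treat the planar results of~\cite{AKV} on the multiscale flat norm.

\subsection{Related work}

Limit laws for coverage by small random balls were obtained by Janson~\cite{Janson} and, with boundary effects, by Penrose~\cite{Penrose}. For bounds at a fixed sample size, the usual method is to choose a finite net and apply a union bound; see Niyogi, Smale, and Weinberger~\cite{NSW} and Reznikov and Saff~\cite{RS}. Our probabilistic step is this standard one.

The closest work after~\cite{AKV} is that of Liu, Tabbara, Sibai, and Mallada~\cite{LTSM1,LTSM2}, who use the net method to approximate reachable sets of dynamical systems. For trivial dynamics, \cite[Theorem 1]{LTSM1} implies~(\ref{eq:AKV}), and this is the simplest earlier route that we know. It already avoids partitions, passing from inscribed balls to a local volume bound and then to a net. For the inscribed balls themselves, both~\cite{AKV} and~\cite{LTSM1} appeal to Rataj and Z\"ahle~\cite[Lemma 4.8]{RZ}.

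The statement of Lemma~\ref{lem:ball} is thus known. In set estimation it is the assertion that a set of reach at least $\delta$ is \emph{$\delta$-convex}. Cuevas, Fraiman, and Pateiro-L\'opez~\cite[Proposition 1]{CFP} deduce it, for compact sets, from Federer's description of the normal cone~\cite[Theorem 4.8(12)]{Federer}. To arrive at that description, Federer proves that the nearest point map is continuous and that the distance function is continuously differentiable near the set and off it. He then integrates the gradient by Peano's existence theorem and shows that the integral curves are straight. Our proof of Lemma~\ref{lem:ball} uses none of these steps, and this is where the simplification lies.

The ideas behind that proof have classical sources. Choosing an extremal empty ball and moving it off a single contact point is the method of a well-known proof of the Bunt--Motzkin theorem~\cite[\S1.2]{Schneider}, where the radius is maximized. The function that we maximize instead is, up to a translation and a factor $-2$, the convex function used by Asplund~\cite{Asplund} in his study of \v{C}eby\v{s}ev sets. For finite sets, the same maximization underlies the Legendre duality between Voronoi and Delaunay diagrams~\cite{vMS}. The intermediate conclusion, that $E$ is the union of the inscribed balls with at least two contact points, is familiar as the reconstruction of a shape from its medial axis (see, e.g.,~\cite{ZDS}). Our contribution is to combine these ideas into a direct proof of Lemma~\ref{lem:ball}, and hence of~(\ref{eq:AKV}).

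\section{Background}

We keep the notation of~\cite{AKV}. The open and closed balls with center $x$ and radius $r$ are $\bfU(x,r)$ and $\bfB(x,r)$, and $|A|$ is the Lebesgue measure of $A$. A uniform sample $X$ from $E$ satisfies $P(X\in A)=|A\cap E|/|E|$ for measurable $A$. The closed unit ball contains a cube of side $2/\sqrt n$, so
\begin{align}\label{eq:cube}
\omega_n\geq 2^n n^{-n/2}.
\end{align}

\subsection{Sets of positive reach}

\begin{definition}[Federer~\cite{Federer}]\label{def:reach}
For a nonempty closed set $A\subset\bbR^n$, let $\Unp(A)$ consist of the points of $\bbR^n$ that have exactly one nearest point in $A$. The {\bfseries reach} of $A$ is
\[
\reach(A)=\inf_{a\in A}\ \sup\{r\geq0:\bfU(a,r)\subset\Unp(A)\}.
\]
\end{definition}

Thus, if a point $c$ has two different nearest points $a,b\in A$, then $c\notin\Unp(A)$, and so $\reach(A)\leq|c-a|=\dist(c,A)$.

\section{Inscribed Balls for Probabilistic Covers}

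By the last observation, a ball in $E$ that touches $E^c$ twice has radius at least $\reach(E^c)$. We therefore look for such a ball containing a given point $x$. We take the ball $\bfU(c,r)\subset E$ for which $r^2-|c-x|^2$ is largest. This quantity is positive exactly when the ball contains $x$. Moreover, for spheres through a fixed point it is an affine function of the center, so moving the center produces no error terms.

\begin{lemma}\label{lem:ball}
Let $E\subset\bbR^n$ be bounded and open, and let $0<\delta\leq\reach(E^c)$. Then every $x\in E$ lies in an open ball of radius $\delta$ that is contained in $E$.
\end{lemma}

\begin{proof}
Translate so that $x=0$. Put $d(y)=\dist(y,E^c)$ and
\[
g(y)=d(y)^2-|y|^2=\min_{b\in E^c}\left(|b|^2-2\,b\cdot y\right),
\]
where the minimum is attained at the points of $E^c$ nearest to $y$. The function $g$ is continuous, positive at $0$, and nonpositive outside the bounded set $E$. Hence it attains a positive maximum over $\bbR^n$ at some point $c$, and $0\in\bfU(c,d(c))\subset E$.

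Let $a\in E^c$ be nearest to $c$, and note that $a\neq0$ because $0\in E$. For $k=1,2,\dots$, let $b_k\in E^c$ be nearest to $c-a/k$. Then
\begin{align}\label{eq:key}
g(c)\ \geq\ g(c-a/k)\ =\ |b_k|^2-2\,b_k\cdot c+\tfrac2k\,a\cdot b_k\ \geq\ g(c)+\tfrac2k\,a\cdot b_k,
\end{align}
so $a\cdot b_k\leq0$. Since $|b_k-(c-a/k)|=d(c-a/k)\to d(c)$, a subsequence of $(b_k)$ converges to a point $b\in E^c$ nearest to $c$. We have $a\cdot b\leq0<a\cdot a$, so $b\neq a$.

Thus $c$ has two nearest points in $E^c$, which gives $d(c)\geq\reach(E^c)\geq\delta$. The ball $\bfU(c,d(c))$ is convex and contains $0$, so scaling by $\delta/d(c)$ about $0$ maps it into itself. The image is the required ball.
\end{proof}

The covering theorem follows by placing one such ball at each point of a net.

\begin{theorem}\label{thm:main}
Let $E\subset\bbR^n$ be nonempty, bounded, and open, and let $0<\delta\leq\reach(E^c)$. There is a natural number $M=M(\delta,E)$ such that, for every $N\geq1$, independent uniform samples $\bbX_N$ from $E$ satisfy
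\begin{align}\label{eq:main}
P(\bfB(\bbX_N,3\delta)\supset E)\ \geq\ 1-M\left(1-\frac{\omega_n\delta^n}{|E|}\right)^N\ \geq\ 1-M\exp\left(-\frac{\delta^n}{n^{n/2}|E|}\,N\right).
\end{align}
\end{theorem}

\begin{proof}
As $E$ is bounded, there are $x_1,\dots,x_M\in E$ such that every point of $E$ is within $\delta$ of some $x_j$. Lemma~\ref{lem:ball} gives open balls $V_j$ of radius $\delta$ with $x_j\in V_j\subset E$. If every $V_j$ contains a sample, then every $x_j$ is within $2\delta$ of a sample, and so $\bfB(\bbX_N,3\delta)\supset E$. Each $V_j$ contains no sample with probability $(1-\omega_n\delta^n/|E|)^N$. Summing over $j$ gives the first inequality. The second follows from $1-t\leq e^{-t}$ and~(\ref{eq:cube}).
\end{proof}

This completes the proof of~(\ref{eq:AKV}). The rest of the paper records some by-products.

\begin{remark}\label{rem:M}
The usual packing count allows us to take $M\leq4^n|E|/(\omega_n\delta^n)$. Choose the $x_j$ to form a maximal subset of $E$ with mutual distances at least $\delta$. By Lemma~\ref{lem:ball}, each $x_j$ lies in an open ball of radius $\delta/4$ contained in $E$. That ball lies in $\bfU(x_j,\delta/2)$, so these $M$ balls are disjoint, and $M\omega_n(\delta/4)^n\leq|E|$.
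\end{remark}

\begin{example}\label{ex:sharp}
Let $E$ be the union of $m\geq2$ open balls of radius $\delta$ whose centers are at least $6\delta$ apart. Only the centers have more than one nearest point in $E^c$, so $\reach(E^c)=\delta$. If the first ball receives no sample, then its center is not in $\bfB(\bbX_N,3\delta)$. The cover therefore fails with probability at least $(1-\omega_n\delta^n/|E|)^N$. For this set, no choice of $M$ permits a smaller base in the first inequality of~(\ref{eq:main}).
\end{example}

We can also recover the partition of~\cite[Lemma 3.4]{AKV}, for twice the range of $\delta$.

\begin{corollary}\label{cor:partition}
Let $E\subset\bbR^n$ be nonempty, bounded, and open, and let $0<\delta\leq2\reach(E^c)$. Then $E$ has a finite partition into Borel sets $R_j$ with $|R_j|\geq\delta^n/n^{n/2}$ and $\diam(R_j)\leq3\delta$.
\end{corollary}

\begin{proof}
Take a maximal family of disjoint balls $\bfU(c_j,\delta/2)\subset E$. It is finite because $|E|<\infty$, and nonempty by Lemma~\ref{lem:ball}. Let $R_j$ consist of the points of $E$ whose nearest center is $c_j$, with ties going to the smallest index. Then $R_j\supset\bfU(c_j,\delta/2)$, and~(\ref{eq:cube}) gives the volume bound. By Lemma~\ref{lem:ball}, each $x\in E$ lies in an open ball of radius $\delta/2$ contained in $E$. By maximality this ball meets a member of the family, so $x$ is within $3\delta/2$ of some center. Hence $R_j\subset\bfB(c_j,3\delta/2)$.
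\end{proof}

\section{Beyond Positive Reach}

Removing a small set from a domain can reduce the reach of the complement to zero. However, it takes little volume from each of the balls $V_j$. This gives the probability bound of~\cite[Corollary 4.1]{AKV} with $\omega_n$ in place of $n^{-n/2}$.

\begin{corollary}\label{cor:removed}
Let $F\subset\bbR^n$ be nonempty, bounded, and open, and let $0<\delta\leq\reach(F^c)$. Let $A\subset F$ be measurable with $|A|<\omega_n\delta^n$, and put $E=F\setminus A$. With $M=M(\delta,F)$ as in the proof of Theorem~\ref{thm:main}, independent uniform samples $\bbX_N$ from $E$ satisfy
\[
P(\bfB(\bbX_N,3\delta)\supset E)\ \geq\ 1-M\exp\left(-\frac{\omega_n\delta^n-|A|}{|E|}\,N\right).
\]
\end{corollary}

\begin{proof}
Construct $V_1,\dots,V_M$ for the set $F$. If each contains a sample, then $\bfB(\bbX_N,3\delta)\supset F\supset E$. Since $|V_j\cap E|\geq\omega_n\delta^n-|A|>0$, a given $V_j$ contains no sample with probability at most $\exp(-(\omega_n\delta^n-|A|)N/|E|)$. Summing over $j$ gives the claim.
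\end{proof}

\section{Discussion}

The reach hypothesis enters the proof of Theorem~\ref{thm:main} only in the last paragraph of the proof of Lemma~\ref{lem:ball}. For an arbitrary bounded open set, inequality~(\ref{eq:key}) places each point $x$ in an inscribed ball with two contact points $a,b$ such that $(a-x)\cdot(b-x)\leq0$. Positive reach serves only to bound the radius of that ball from below.

Example~\ref{ex:sharp} shows that the exponential rate in Theorem~\ref{thm:main} is optimal over the class of sets considered, although a particular set may have a faster rate. We have not tried to optimize the prefactor. It would be interesting to know how far the factor $4^n$ in Remark~\ref{rem:M} can be reduced while the rate and the radius $3\delta$ are kept.

\begin{thebibliography}{99}

\bibitem{AKV}
Enrique Alvarado, Bala Krishnamoorthy, and Kevin~R. Vixie.
\newblock Geometry of a set and its random covers.
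\newblock arXiv:2112.14979, 2021.

\bibitem{Asplund}
Edgar Asplund.
\newblock \v{C}eby\v{s}ev sets in Hilbert space.
\newblock {\em Transactions of the American Mathematical Society}, 144:235--240, 1969.

\bibitem{CFP}
Antonio Cuevas, Ricardo Fraiman, and Beatriz Pateiro-L\'opez.
\newblock On statistical properties of sets fulfilling rolling-type conditions.
\newblock {\em Advances in Applied Probability}, 44:311--329, 2012.

\bibitem{Federer}
Herbert Federer.
\newblock Curvature measures.
\newblock {\em Transactions of the American Mathematical Society}, 93(3):418--491, 1959.

\bibitem{Janson}
Svante Janson.
\newblock Random coverings in several dimensions.
\newblock {\em Acta Mathematica}, 156:83--118, 1986.

\bibitem{LTSM1}
Jixian Liu, Ihab Tabbara, Hussein Sibai, and Enrique Mallada.
\newblock On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity.
\newblock arXiv:2607.18606, 2026.

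\bibitem{LTSM2}
Jixian Liu, Ihab Tabbara, Hussein Sibai, and Enrique Mallada.
\newblock Fundamental limits of sampling-based reachability: Geometry and flow distortion.
\newblock arXiv:2610.40473, 2026.

\bibitem{NSW}
Partha Niyogi, Stephen Smale, and Shmuel Weinberger.
\newblock Finding the homology of submanifolds with high confidence from random samples.
\newblock {\em Discrete \& Computational Geometry}, 39:419--441, 2008.

\bibitem{Penrose}
Mathew~D. Penrose.
\newblock Random Euclidean coverage from within.
\newblock arXiv:2101.06306, 2021.

\bibitem{RZ}
Jan Rataj and Martina Z\"ahle.
\newblock {\em Curvature Measures of Singular Sets}.
\newblock Springer, 2019.

\bibitem{RS}
Aleksandr~B. Reznikov and Edward~B. Saff.
\newblock The covering radius of randomly distributed points on a manifold.
\newblock {\em International Mathematics Research Notices}, 2016(19):6065--6094, 2016.

\bibitem{Schneider}
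Rolf Schneider.
\newblock {\em Convex Bodies: The Brunn--Minkowski Theory}.
\newblock Cambridge University Press, 2nd edition, 2014.

\bibitem{vMS}
Martijn van Manen and Dirk Siersma.
\newblock Power diagrams and Morse theory.
\newblock arXiv:math/0508037, 2005.

\bibitem{ZDS}
Paul Zhang, Daryl DeFord, and Justin Solomon.
\newblock Medial axis isoperimetric profiles.
\newblock arXiv:2007.01428, 2020.

\end{thebibliography}

\end{document}
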